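# SEQUENTIAL SIMULATION OPTIMIZATION WITH CENSORING: A SHORT PROOF OF THE REGRET BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In sequential simulation optimization, an operator alternates between running a system, estimating its inputs, and simulating to choose the next action. Gibbons, Grant, and Szechtman (2023) study this cycle for a single bike rack, where the initial stock affects which demand is censored. For Poisson demand with positive, piecewise constant rates and a simulation budget that grows at least linearly, their main theorem bounds the expected regret of Sample Average Approximation on day $t$ by $O(t^{-1/2})$. We give a short, self-contained proof that applies one Chernoff bound twice, first to the observed days and then to the simulated days. It requires no central limit theorem, Lipschitz estimate, or convexity. Under the same assumptions, it shows that the expected regret decays exponentially, at a rate that depends on the problem instance.

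## 1 INTRODUCTION

When simulation guides a decision that is taken repeatedly, each decision can affect the data used to make the next one. Bike-Sharing Systems give a concrete example. An operator stocks a rack every morning, hoping that few customers will find it empty when they want a bike or full when they return one. Those customers leave no record, so the stock level influences both the cost of the day and what can be learned from it.

Gibbons, Grant, and Szechtman (2023), hereafter GGS, propose a greedy method for this problem. It estimates the demand rates from the censored records, simulates $n_t$ days at those rates, and selects a stock level by Sample Average Approximation (SAA). Their Theorem 4 states that, for Poisson demand with positive, piecewise constant rates and $n_t=\Omega(t)$, the expected regret on day $t$ is $O(t^{-1/2})$.

Two features make the analysis look difficult: 1) the rate estimators are ratios whose denominators are random and may be small; 2) the data are dependent across days, because the stock levels adapt to them. GGS first establish consistency of the estimators and of the action. They then combine a Lipschitz bound on the objective with central limit theorems for the rates and for the objective. The proof of the Lipschitz bound is omitted, that of the first limit theorem is sketched, and that of the second is deferred to another paper.

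We avoid these steps by asking only how likely the method is to select a suboptimal level. This can happen in two ways: a rate estimate is inaccurate, or the estimates are accurate and the simulation misleads. In both cases a sum of terms with negative conditional means has turned out nonnegative. For the rates, this becomes visible once the denominator is cleared. The means are negative at every stock level, so the adaptivity of the operator causes no difficulty. Under the assumptions above, the resulting bound is exponentially small in $t$, which implies the theorem of GGS.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 contains the analysis and the main theorem, whose proof is assembled in the Appendix. Section 5 concludes.

## 2 RELATED LITERATURE

The rack model is due to Raviv and Kolka (2013), who treat known rates and prove convexity of the objective. The learning problem, the algorithm, and the theorem reproved here are those of GGS. We know of no other proof of that theorem. Han et al. (2026) study SAA under censoring in a different, lost-sales inventory model, where they bias the estimates deliberately.

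Kleywegt et al. (2002) show that, over a finite action set with a known input distribution, the probability that SAA errs decays exponentially. Our Lemma 4 is their argument, made uniform over nearby input rates. Wu et al. (2022, Theorem 4.2 of the arXiv version) bound the probability of false selection by one exponential term for input estimation and another for simulation. They assume exponential concentration of the input estimator and sub-Gaussian outputs. Our bound has the same form, but here the concentration has to be proved, for data that depend on past actions.

It is also known that greedy learning can succeed when each action is sufficiently informative (Mersereau et al. 2009; Slivkins et al. 2025). In particular, Karajgikar et al. (2026) obtain exponentially small error probabilities for greedy maximum likelihood with finitely many outcomes and deterministic feedback, under an identifiability condition. Finite-sample bounds for estimated jump rates appear in Gao and Zhou (2022) and, for a queue observed over independent trajectories, in Zhong (2026).

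Our tools are classical. The exponential bound is that of Chernoff (1952), iterated by conditioning as in Azuma (1967). Replacing a ratio by a linear combination of its numerator and denominator is the device of Fieller (1954). The identity in Lemma 2 and its proof by discretization follow Wolff (1982). Our contribution is to show that these tools suffice for the theorem of GGS. Every step is proved below from basic properties of the Poisson process.

## 3 MODEL

A rack has capacity $B\ge1$, and a day consists of $H$ intervals of unit length, which we call hours. The demand on one day is a pair $\omega=(X,Y)$ of counting processes on $[0,H]$, recording attempted drop-offs and attempted pick-ups.

Starting from $b\in[B]:=\{0,\dots,B\}$ bikes, the stock $Z_b(u)$ rises by one at each attempted drop-off unless the rack is full. It falls by one at each attempted pick-up unless the rack is empty. We take $Z_b$ to be right-continuous. The number of unsatisfied customers is

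$$
f(b)=f(b,\omega):=\int_0^H \mathbb I(Z_b(u-)=B)\,dX(u)+\int_0^H \mathbb I(Z_b(u-)=0)\,dY(u).
$$

The only property of $f$ that we use is $0\le f(b)\le N$, where $N:=X(H)+Y(H)$ is the total number of attempts.

**Assumption A1** (Piecewise constant rates): Days are i.i.d., and $X$ and $Y$ are independent Poisson processes. During hour $h\in\{1,\dots,H\}$ their rates are constants $\lambda_h>0$ and $\mu_h>0$.

GGS also assume known upper bounds on the rates, which we do not need.

Collect the true rates in $\theta=(\lambda_1,\dots,\lambda_H,\mu_1,\dots,\mu_H)$, and let $\Lambda:=\sum_{k=1}^{2H}\theta_k$. For $\eta\in[0,\infty)^{2H}$, write $\mathbb E_\eta$ for expectation over one day with rates $\eta$. Throughout, $\|\cdot\|$ is the maximum norm. The objective is

$$
F(b):=\mathbb E_\theta f(b)\in[0,\Lambda],
$$

and $b^*$ denotes any minimizer of $F$ over $[B]$.

The following lemma serves for both the real and the simulated days.

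**Lemma 1** (Negative Drift) Suppose Assumption A1 holds. Let $\mathcal W$ be a finite set of measurable functions of a day, and $c$ a constant, such that $|W|\le c(1+N)$ and $\mathbb E_\theta W<0$ for each $W\in\mathcal W$. Then there exist $s>0$, $\varepsilon>0$ and $\rho\in(0,1)$ such that

$$
\mathbb E_\eta\, e^{sW}\le\rho\qquad\text{whenever } W\in\mathcal W \text{ and } \|\eta-\theta\|<\varepsilon .
$$

*Proof:* For $0<s\le1$ we have $|e^{sW}-1|/s\le e^{2c(1+N)}$, which is integrable because $N$ is Poisson. By dominated convergence,

$$
\frac{\mathbb E_\theta e^{sW}-1}{s}\to\mathbb E_\theta W<0\qquad\text{as } s\downarrow0.
$$

Since $\mathcal W$ is finite, we can fix $s>0$ and $\rho\in(0,1)$ with $\mathbb E_\theta e^{sW}<\rho$ for all $W\in\mathcal W$.

It remains to check that $\mathbb E_\eta e^{sW}$ is continuous in $\eta$. Given the numbers $m=(m_1,\dots,m_{2H})$ of attempts of each type in each hour, the attempt times are independent and uniform within their hours, whatever the rates. The conditional mean $a(m)$ of $e^{sW}$ therefore does not depend on $\eta$, and

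$$
\mathbb E_\eta e^{sW}=e^{-\sum_k\eta_k}\sum_m a(m)\prod_{k=1}^{2H}\frac{\eta_k^{m_k}}{m_k!}.
$$

As $0\le a(m)\le e^{sc(1+\sum_k m_k)}$, this power series converges everywhere, so it is continuous. ■

For each hour, the operator observes the number of drop-offs served and the length of time during which a drop-off could have been served:

$$
C_h(b):=\int_{(h-1,h]}\mathbb I(Z_b(u-)<B)\,dX(u),\qquad T_h(b):=\int_{h-1}^h\mathbb I(Z_b(u)<B)\,du .
$$

The quantities $C_{H+h}(b)$ and $T_{H+h}(b)$ for pick-ups are defined in the same way, with $Y$ in place of $X$ and "$>0$" in place of "$<B$". Thus $0\le C_k(b)\le N$ and $0\le T_k(b)\le1$, and $T_k(b)=0$ forces $C_k(b)=0$.

Let $\omega_t$ be the demand on day $t$, and let $n_1,n_2,\dots$ be a fixed sequence of positive integers. The method of GGS is as follows.

**Algorithm 1.** Set $b_1=\lfloor B/2\rfloor$. For $t=1,2,\dots$:

1. Operate day $t$ from stock $b_t$. With the convention $0/0=0$, form the estimate $\hat\theta_t$ with coordinates
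$$
\hat\theta_{t,k}=\frac{\sum_{j=1}^t C_k(b_j,\omega_j)}{\sum_{j=1}^t T_k(b_j,\omega_j)},\qquad k=1,\dots,2H .
$$
2. Simulate fresh days $\omega_{t,1},\dots,\omega_{t,n_t}$, which given the past are i.i.d. with rates $\hat\theta_t$.
3. Choose $b_{t+1}\in\arg\min_{b\in[B]} n_t^{-1}\sum_{i=1}^{n_t}f(b,\omega_{t,i})$, breaking ties arbitrarily.

Let $\mathscr F_t$ be the $\sigma$-algebra generated by all real days, simulations and choices up to and including the choice of $b_{t+1}$, with $\mathscr F_0$ trivial. Then $b_t$ is $\mathscr F_{t-1}$-measurable and $\omega_t$ is independent of $\mathscr F_{t-1}$.

## 4 THEORETICAL ANALYSIS

We apply Lemma 1 first to the rate estimators and then to the SAA step. The regret bound follows by adding the two error probabilities.

### 4.1 Rates Estimation

We first show that one day carries information about every rate, whatever the initial stock.

**Lemma 2** (Served Demand) Under Assumption A1, for all $k$ and $b$,

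$$
\mathbb E_\theta C_k(b)=\theta_k\,\mathbb E_\theta T_k(b)\qquad\text{and}\qquad \mathbb E_\theta T_k(b)>0 .
$$

*Proof:* We treat drop-offs in hour $h$; pick-ups are symmetric. Put $I(u)=\mathbb I(Z_b(u)<B)$ and $u_l=h-1+l/q$ for $l=0,\dots,q$. Since $I(u_l)$ depends only on attempts up to time $u_l$, independence of increments gives

$$
\mathbb E_\theta\sum_{l=0}^{q-1}I(u_l)\big(X(u_{l+1})-X(u_l)\big)=\lambda_h\,\mathbb E_\theta\,\frac1q\sum_{l=0}^{q-1}I(u_l).
$$

Let $q\to\infty$. Almost surely, no interval $(u_l,u_{l+1}]$ contains two attempts once $q$ is large, and the sum on the left then equals $C_h(b)$. The average on the right tends to $T_h(b)$, because $I$ is a step function. These quantities are bounded by $N$ and by $1$ respectively, so dominated convergence gives the identity.

With positive probability, hour $h$ contains exactly one attempt, and it is a pick-up made before the hour ends. Whether or not it is served, the rack is not full for the rest of the hour, so $T_h(b)>0$. ■

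**Lemma 3** (Concentration of Rate Estimators) Under Assumption A1, for each $\varepsilon>0$ there exists $r\in(0,1)$, depending only on $B,H,\theta,\varepsilon$, such that

$$
\mathbb P(\|\hat\theta_t-\theta\|\ge\varepsilon)\le4H\,r^t\qquad\text{for all } t\ge1 .
$$

*Proof:* Consider the finitely many functions

$$
W_k^{\pm}(b):=\pm\big(C_k(b)-\theta_kT_k(b)\big)-\varepsilon T_k(b).
$$

Each is bounded in absolute value by $N+\Lambda+\varepsilon$. By Lemma 2, each has mean $-\varepsilon\,\mathbb E_\theta T_k(b)<0$. Lemma 1, used only at $\eta=\theta$, gives $s>0$ and $r\in(0,1)$ with $\mathbb E_\theta e^{sW_k^\pm(b)}\le r$ for all $k$, all $b$ and both signs.

Let $S_{t,k}^\pm:=\sum_{j=1}^tW_k^\pm(b_j,\omega_j)$. Conditioning on $\mathscr F_{t-1}$ fixes $b_t$ and leaves the law of $\omega_t$ unchanged, so $\mathbb E\,e^{sS^\pm_{t,k}}\le r\,\mathbb E\,e^{sS^\pm_{t-1,k}}$. By induction and Markov's inequality,

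$$
\mathbb P(S^\pm_{t,k}\ge0)\le \mathbb E\,e^{sS^\pm_{t,k}}\le r^t. \tag{1}
$$

If $S^+_{t,k}$ and $S^-_{t,k}$ are both negative, then

$$
\Big|\sum_{j=1}^tC_k(b_j,\omega_j)-\theta_k\sum_{j=1}^tT_k(b_j,\omega_j)\Big|<\varepsilon\sum_{j=1}^tT_k(b_j,\omega_j).
$$

The strict inequality forces the sum on the right to be positive, and dividing by it gives $|\hat\theta_{t,k}-\theta_k|<\varepsilon$. Adding (1) over the $2H$ coordinates and the two signs completes the proof. ■

### 4.2 Action Selection

Next we show that SAA rarely errs when the estimated rates are close to the true ones.

**Lemma 4** (Error of SAA) Under Assumption A1, there exist $\varepsilon>0$ and $\rho\in(0,1)$, depending only on $B,H,\theta$, such that

$$
\mathbb P\big(F(b_{t+1})>F(b^*),\ \|\hat\theta_t-\theta\|<\varepsilon\big)\le B\rho^{n_t}\qquad\text{for all } t\ge1 .
$$

*Proof:* For each $b$ with $F(b)>F(b^*)$, put $W_b:=f(b^*)-f(b)$. Then $|W_b|\le N$ and $\mathbb E_\theta W_b<0$. Let $s,\varepsilon,\rho$ be given by Lemma 1 for these functions.

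Step 3 of Algorithm 1 can select $b$ only if $\sum_{i=1}^{n_t}W_b(\omega_{t,i})\ge0$. Given $\hat\theta_t$, the terms of this sum are i.i.d. Hence, on the event $\|\hat\theta_t-\theta\|<\varepsilon$, Markov's inequality gives

$$
\mathbb P(b_{t+1}=b\mid\hat\theta_t)\le\big(\mathbb E_{\hat\theta_t}e^{sW_b}\big)^{n_t}\le\rho^{n_t}.
$$

Take expectations over this event, and sum over the at most $B$ suboptimal levels. ■

### 4.3 Regret Analysis

Write $R_t:=\mathbb E[f(b_t,\omega_t)-f(b^*,\omega_t)]$ for the expected regret on day $t$. The main result is stated below and proved in the Appendix.

**Theorem 1** (Regret) Suppose Assumption A1 holds. There exist $r,\rho\in(0,1)$, depending only on $B,H,\theta$, such that for every budget sequence $(n_t)$ and every $t\ge1$, Algorithm 1 satisfies

$$
0\le R_{t+1}\le\Lambda\big(4H\,r^t+B\rho^{n_t}\big). \tag{2}
$$

In particular, if $n_t=\Omega(t)$, then $R_t=O(e^{-\gamma t})$ for some $\gamma>0$, and hence $R_t=O(t^{-1/2})$ as $t\to\infty$.

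The last assertion is Theorem 4 of GGS. The minimizer $b^*$ need not be unique.

The bound also shows that a linear budget is more than is needed. If $n_t/\log t\to\infty$, as for $n_t=\lceil t^{1/4}\rceil$, then the right side of (2) decays faster than every power of $t$. The rate $O(t^{-1/2})$ then still holds, and the cumulative regret $\sum_{t\ge1}R_t$ is finite.

## 5 CONCLUSIONS

The regret theorem for a censored bike rack rests on two facts: there are finitely many stock levels, and each of them leaves every type of demand observable for a positive expected time in every hour. Given these, one exponential bound controls both input error and simulation error. There is no need to show first that the actions converge, or to identify any limiting distribution.

Like the theorem of GGS, our result concerns a fixed instance satisfying Assumption A1. The constants $r$ and $\rho$ may be close to one when the rack is almost always full or empty during some hour, or when a suboptimal level is nearly optimal. We make no claim of uniformity over instances, and we do not treat rates that vary within an hour. Both are natural directions for further work.

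## A APPENDIX

**Proof of Theorem 1** Take $\varepsilon$ and $\rho$ from Lemma 4, and then take $r$ from Lemma 3 for this $\varepsilon$. Since $\omega_{t+1}$ is independent of $b_{t+1}$, we have $R_{t+1}=\mathbb E[F(b_{t+1})-F(b^*)]\ge0$. As $F$ takes values in $[0,\Lambda]$,

$$
\begin{aligned}
R_{t+1}&\le\Lambda\,\mathbb P\big(F(b_{t+1})>F(b^*)\big)\\
&\le\Lambda\Big[\mathbb P\big(\|\hat\theta_t-\theta\|\ge\varepsilon\big)+\mathbb P\big(F(b_{t+1})>F(b^*),\ \|\hat\theta_t-\theta\|<\varepsilon\big)\Big]\\
&\le\Lambda\big(4H\,r^t+B\rho^{n_t}\big).
\end{aligned}
$$

If $n_t\ge\alpha t$ for some $\alpha>0$ and all large $t$, this is $O(e^{-\gamma t})$ with $e^{-\gamma}=\max(r,\rho^\alpha)<1$. ■

## REFERENCES

Azuma, K. 1967. "Weighted Sums of Certain Dependent Random Variables". *Tôhoku Mathematical Journal* 19(3):357–367.

Chernoff, H. 1952. "A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations". *Annals of Mathematical Statistics* 23(4):493–507.

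Fieller, E. C. 1954. "Some Problems in Interval Estimation". *Journal of the Royal Statistical Society, Series B* 16(2):175–185.

Gao, X., and X. Y. Zhou. 2022. "Square-Root Regret Bounds for Continuous-Time Episodic Markov Decision Processes". arXiv:2210.00832.

Gibbons, C., J. A. Grant, and R. Szechtman. 2023. "Sequential Simulation Optimization with Censoring: An Application to Bike Sharing Systems". In *Proceedings of the 2023 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Han, Y., X. Fan, J. Zhang, and Z. Zhou. 2026. "Towards Optimal Inventory Control under Censored Demand: A Biased Sample-Average Approximation Approach". arXiv:2609.39397.

Karajgikar, V. S., J. S. Borrero, and C. Vogiatzis. 2026. "Minimum Information for Bounded Regret: Greedy Maximum-Likelihood Learning with Deterministic Feedback". arXiv:2612.30808.

Kleywegt, A. J., A. Shapiro, and T. Homem-de-Mello. 2002. "The Sample Average Approximation Method for Stochastic Discrete Optimization". *SIAM Journal on Optimization* 12(2):479–502.

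Mersereau, A. J., P. Rusmevichientong, and J. N. Tsitsiklis. 2009. "A Structured Multiarmed Bandit Problem and the Greedy Policy". *IEEE Transactions on Automatic Control* 54(12):2787–2802.

Raviv, T., and O. Kolka. 2013. "Optimal Inventory Management of a Bike-Sharing Station". *IIE Transactions* 45:1077–1093.

Slivkins, A., Y. Xu, and S. Zuo. 2025. "Greedy Algorithm for Structured Bandits: A Sharp Characterization of Asymptotic Success / Failure". arXiv:2503.04010.

Wolff, R. W. 1982. "Poisson Arrivals See Time Averages". *Operations Research* 30(2):223–231.

Wu, D., Y. Wang, and E. Zhou. 2022. "Data-Driven Ranking and Selection under Input Uncertainty". *Operations Research*. arXiv:1708.08526.

Zhong, T. 2026. "The Optimal Cost of Holding Actions Fixed in Jump Control". arXiv:2605.24878.
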